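# Pointwise estimation of a regression function and its derivative: the price of using a single estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one curve estimator can be optimal, at every point of an interval, for both a regression function and its derivative. The noise is Gaussian and the design density is continuous and positive. When the derivative has a slowly varying modulus of continuity, we prove that every estimator whose derivative is asymptotically minimax in mean squared error misses the minimax rate for the function. If the derivative may exceed its minimax risk by a factor $1+\eta$, the best asymptotic risk for the function, in natural units, is equivalent to $(\frac34\log\frac1\eta)^{2/3}$ as $\eta\to0$. A taut string attains this value, while linear estimators pay order $\eta^{-2/3}$. When the derivative is $\gamma$-Hölder with $\gamma$ small, matching both minimax risks takes order $\log(1/\gamma)$ times more observations. When the second derivative is bounded, we prove that simultaneous efficiency is impossible for maximal squared bias plus maximal variance.

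## 1. Introduction

In valvometry, water quality is monitored by recording the opening of oyster shells. Both the opening and its velocity carry information, and it is convenient to read them from the same fitted curve. Bercu, Capderou and Durrieu (2016) follow this route. They differentiate three recursive kernel estimators, prove pointwise almost sure convergence and asymptotic normality, and compare the limiting variances. One may hope that a better curve estimator would make both the position and the velocity fully efficient.

The question whether derivatives of an optimal estimator are optimal goes back to Stone (1982). For rates of convergence, positive answers are available, see Yatracos (1989) and Liu and Li (2023). For exact constants, the closest result is due to Efromovich (1998). Under integrated squared error on a Sobolev ball, he showed that no linear estimator is sharp minimax for a function and its derivatives at once, but that a nonlinear one is.

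Our first goal is to show that, for pointwise mean squared error and a sufficiently rough derivative, nonlinearity does not remove the obstruction. The price can be unbounded, although the smoothness is known, and we compute it. Our second goal is to obtain an obstruction under the smoothness assumed by Bercu, Capderou and Durrieu. We know of no earlier pointwise bounds of this kind that cover all estimators.

The change of measure in our first lower bound is the one behind the cost of adaptation in Lepski (1990) and Brown and Low (1996). The upper bound uses the taut string (Mammen and van de Geer 1997; Davies and Kovac 2001), averaged over shifts as in Coifman and Donoho (1995). The last theorem builds on the hardest subproblems of Donoho and Liu (1991) and on the Cramér–Rao argument of Low (1995). See also Derumigny and Schmidt-Hieber (2023).

Section 2 introduces the risks and the estimators. Section 3 states the results, and Section 4 applies them to recursive kernel estimators. The proofs are in Appendices A, B and C.

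## 2. Estimation of the function and its derivative

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where $X_i$ has density $g$ and $\varepsilon_i$ has variance $\sigma^2>0$. Fix a compact interval $J$ of positive length and put $g_0=\min_Jg$. Given $M>0$ and a modulus of continuity $\omega$, let
$$\mathcal F=\{f\in C^1(\mathbb R):\ \|f\|_\infty\le M,\ |f'(x)-f'(x')|\le\omega(|x-x'|)\}.$$

An *estimator* $\hat f$ is any measurable function of the data and of $x$ which is continuously differentiable on $J$. It is *linear* if $\hat f(x)=\sum_iW_i(x)Y_i$, with weights depending only on the design. For $k=0,1$, denote
$$R_{n,k}(\hat f)=\sup_{x\in J}\sup_{f\in\mathcal F}\mathbb E_f\big[(\hat f^{(k)}(x)-f^{(k)}(x))^2\big],\qquad R^*_{n,k}=\inf_{\hat f}R_{n,k}(\hat f).$$
The supremum over $x$ matters, because at a single point the value and the slope can be chosen independently. The natural scales $h_n$ and $r_n$ are defined by
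$$ng_0h_n^3\,\omega(h_n)^2=\sigma^2,\qquad r_n=h_n\omega(h_n).$$

We use two estimators. Cut the line into bins of length $n^{-1/2}$, and let $\bar Y$ be the step function of the mean responses in the bins. Let $\Omega_n$ be the event that every bin within distance $\sqrt{h_n}$ of $J$ contains at least $(1-\delta_n)g_0\sqrt n$ design points, where $\delta_n\to0$ slowly enough. We set $\bar Y=0$ off $\Omega_n$ and on empty bins. For $b\ge1$, put
$$y(u)=\frac{\bar Y(h_nu)}{r_n},\qquad K_b(u)=\frac1b\Big(1-\frac{|u|}b\Big)_+,\qquad p=K_b*y .$$
The first estimator is the linear estimator $\tilde f_b(x)=r_n\,p(x/h_n)$.

The second one also depends on $a>0$ and an integer $m$. On a block $\{j,\dots,j+m\}$ of integers, the *taut string* is the sequence $(s_i)$ that minimizes $\sum(s_i-s_{i-1})^2$, subject to $|s_i-p(i)|\le a$ and to $s_i=p(i)$ at both ends. Each of the $m$ tilings of $\mathbb Z$ by consecutive blocks gives a sequence of strings. Let $(\bar s_i)$ be the average of these $m$ sequences. We define
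$$\check f(x)=r_n\sum_i\bar s_i\,B(x/h_n-i),\tag{2.1}$$
where the quadratic spline $B$ is the density of the sum of three independent uniform variables on $[-\frac12,\frac12]$.

## 3. Theoretical results

The following assumptions are in force throughout.

- $(\mathcal A_1)$ The $X_i$ are independent, and $g$ is continuous and positive on $\mathbb R$.
- $(\mathcal A_2)$ The modulus $\omega$ is continuous, concave, nondecreasing and vanishes only at $0$. For some $\gamma\in[0,1]$, $\omega(th)/\omega(h)\to t^\gamma$ as $h\to0$, for every $t>0$.
- $(\mathcal A_3)$ The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design.

The minimax rate for $f$ is $r_n^2$. More precisely, for an absolute constant $c_0>0$ and all large $n$,
$$c_0r_n^2\le R^*_{n,0}\le r_n^2.\tag{3.1}$$
We measure the price of a nearly efficient derivative by
$$\Pi_n(\eta)=r_n^{-2}\inf\big\{R_{n,0}(\hat f):\ R_{n,1}(\hat f)\le(1+\eta)R^*_{n,1}\big\}.$$
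Let $\Pi_n^{\rm lin}(\eta)$ be the same infimum over linear estimators. Our first two results require
$$\gamma\le\eta/\log^2(1/\eta),\tag{3.2}$$
which always holds when $\gamma=0$.

**Theorem 3.1.** *For every $\kappa>0$ there is $\eta_0>0$, depending only on $\kappa$, with the following property. If $0<\eta\le\eta_0$ and (3.2) holds, then for all large $n$,*
$$1-\kappa\le\frac{\Pi_n(\eta)}{\big(\frac34\log(1/\eta)\big)^{2/3}}\le1+\kappa .$$
*The upper bound is achieved by the estimator (2.1).*

*Proof.* See Appendices A and B.

**Theorem 3.2.** *There are absolute positive constants $c,C,\eta_0$ such that, if $0<\eta\le\eta_0$ and (3.2) holds, then for all large $n$,*
$$c\,\eta^{-2/3}\le\Pi^{\rm lin}_n(\eta)\le C\eta^{-2/3}.$$

*Proof.* See Appendix A.

**Corollary 3.1.** *Assume that $\gamma=0$. For every sequence of estimators,*
$$\frac{R_{n,1}(\hat f_n)}{R^*_{n,1}}\to1\quad\Longrightarrow\quad\frac{R_{n,0}(\hat f_n)}{R^*_{n,0}}\to\infty .$$
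*The divergence can be made arbitrarily slow.*

*Proof.* Combine (3.1) with Theorem 3.1 for every small $\eta$. For the last claim, let $\eta=\eta_n$ tend to zero slowly.

For Hölder classes, the price can be counted in observations. Let $\lambda(\gamma)$ be the infimum of the $\lambda\ge1$ such that, for all large $n$, some estimator based on $N=\lceil\lambda n\rceil$ observations satisfies both $R_{N,0}\le R^*_{n,0}$ and $R_{N,1}\le R^*_{n,1}$.

**Theorem 3.3.** *Let $\omega(t)=Lt^\gamma$. There are absolute positive constants $C,\gamma_0$ such that, for $0<\gamma\le\gamma_0$,*
$$\tfrac12\log(1/\gamma)\le\lambda(\gamma)\le C\log(1/\gamma).$$

*Proof.* See Appendix B.

Our last result concerns a bounded second derivative. Put
$$Q_{n,k}(\hat f)=\sup_{x\in J,\,f\in\mathcal F}\big(\mathbb E_f\hat f^{(k)}(x)-f^{(k)}(x)\big)^2+\sup_{x\in J,\,f\in\mathcal F}\operatorname{Var}_f\hat f^{(k)}(x),$$
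and let $Q^*_{n,k}$ be its infimum over all estimators.

**Theorem 3.4.** *If $\omega(t)=Lt$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \max_{k=0,1}\frac{Q_{n,k}(\hat f)}{Q^*_{n,k}}>1 .$$

*Proof.* See Appendix C.

**Remark 3.1.** We do not compute the gap in Theorem 3.4. Nor do we decide whether simultaneous efficiency in mean squared error is possible when $\gamma$ is not small. The estimator (2.1) uses $\omega$, $\sigma$ and $g_0$, and is not recursive.

## 4. Application to recursive kernel estimators

With the Gaussian kernel and a continuously differentiable $g$, the three estimators of Bercu, Capderou and Durrieu are linear. Theorem 3.2 therefore applies to them, and to every variant with other deterministic weights or bandwidths.

For example, let $\omega(t)=1/\log(1/t)$ near zero. Lemma A.2 below gives $R^*_{n,1}\sim9/\log^2n$. Suppose that the velocity must be estimated within a factor $1+\eta$ of this risk. Letting $n\to\infty$ and then $\eta\to0$, the best risk for the position is equivalent to
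$$\Big(\frac{9\sigma^2\log(1/\eta)}{4g_0\,n\log n}\Big)^{2/3}.$$
For the best linear estimator, $\log(1/\eta)$ is replaced by a quantity of order $1/\eta$.

Their own assumption on $f$ corresponds to $\omega(t)=Lt$. There, Theorem 3.4 shows that no modification of their procedure, recursive or not, is optimal for both $Q_{n,0}$ and $Q_{n,1}$.

## Appendix A. Proofs of the lower bounds and of the linear results

Put $\omega_n(t)=\omega(h_nt)/\omega(h_n)$, so that $\omega_n(1)=1$ and $\omega_n(t)\to t^\gamma$. By concavity,
$$\min(1,t/t_0)\le\omega_n(t)/\omega_n(t_0)\qquad(t,t_0>0).\tag{A.1}$$
Write $\mathcal R_0=R_{n,0}/r_n^2$ and $\mathcal R_1=R_{n,1}/\omega(h_n)^2$, with stars for the minimax risks. The norm $\|\cdot\|$ is that of $L^2(\mathbb R)$.

We always let $n\to\infty$ first, and $o_n(1)$ refers to this limit. Terms such as $o(\eta)$ refer to $\eta\to0$ and are uniform under (3.2). With $\Lambda=\log(1/\eta)$, that condition gives $\gamma\Lambda=o(\eta)$.

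**Local alternatives.** Choose $x_n\in J$ tending to a minimizer of $g$ on $J$, with $\operatorname{dist}(x_n,J^c)/h_n\to\infty$. For a bounded compactly supported $v$, put
$$f_v(x)=r_nv\Big(\frac{x-x_n}{h_n}\Big),\qquad I_v=\frac1{\sigma^2}\sum_if_v(X_i)^2,\qquad U_v=\frac1{\sigma^2}\sum_if_v(X_i)Y_i .$$
Call $v$ *admissible* if $v'$ has modulus $\omega_n$. Then $f_v\in\mathcal F$ for large $n$. For an estimator $\hat f$, write $\hat v(u)=\hat f(x_n+h_nu)/r_n$.

Let $\mathbb P_v$ be the law of the data under $f_v$. Then $d\mathbb P_v/d\mathbb P_0=\exp(U_v-I_v/2)$. Under $\mathbb P_{tv}$, given the design, $U_v$ is $\mathcal N(tI_v,I_v)$. Since $ng_0h_nr_n^2=\sigma^2$ and $\|f_v\|_\infty\to0$,
$$\mathbb EI_v\to\|v\|^2,\qquad\operatorname{Var}I_v\to0,\qquad\mathbb Ee^{3I_v}\to e^{3\|v\|^2}.\tag{A.2}$$
These limits are uniform over bounded translations and bounded multiples of $v$.

Let $p_\pm$ be the densities of $\mathbb P_{\pm v}$. For the uniform prior on $\pm v$, the Bayes risk for $v^{(k)}(0)$ is $v^{(k)}(0)^2\int2p_+p_-/(p_++p_-)$. By the Cauchy–Schwarz inequality, the integral is at least $(\int\sqrt{p_+p_-})^2=(\mathbb Ee^{-I_v/2})^2$. Hence, for admissible $v$,
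$$\mathcal R_k^*\ge v^{(k)}(0)^2\exp(-\mathbb EI_v).\tag{A.3}$$
By (A.1), a compactly supported $v$ with $|v'|\le\frac12$ and $|v''|\le1$ is admissible. This gives the lower bound in (3.1). The upper bound is the case $b=1$ of the next lemma, since $\omega_n(2)\le2$.

**Lemma A.1.** *The estimator $\tilde f_b$ satisfies*
$$\mathcal R_0\le\Big(\frac{b\,\omega_n(2b)}6\Big)^2+\frac2{3b}+o_n(1),\qquad\mathcal R_1\le\omega_n(b)^2+\frac2{b^3}+o_n(1).$$

*Proof.* On $\mathcal F$ we have $\|f'\|_\infty\le2M+\omega(1)$. By Chernoff's bound, $\mathbb P(\Omega_n^c)$ is smaller than any power of $n$, so that $\Omega_n^c$ contributes $o_n(1)$.

Condition on a design in $\Omega_n$, and put $v(u)=f(h_nu)/r_n$. Within a bounded distance of $J/h_n$,
$$y=v+e+\zeta,\qquad\|e\|_\infty=o_n(1),\qquad\operatorname{Var}\langle G,\zeta\rangle\le(1+o_n(1))\|G\|^2,\tag{A.4}$$
where $e$ is nonrandom, $\zeta$ is centered Gaussian, and $G$ is any square integrable function supported in that region. Indeed, the binning error is $O(n^{-1/2}/r_n)=O(\sqrt{h_n})$. The variance bound is the Cauchy–Schwarz inequality on each bin.

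Since $|v(u+t)+v(u-t)-2v(u)|\le t\,\omega_n(2b)$ for $0\le t\le b$,
$$|K_b*v-v|\le b\,\omega_n(2b)/6.\tag{A.5}$$
Moreover $|K_b*v'-v'|\le\omega_n(b)$, $\|K_b\|^2=2/(3b)$ and $\|K_b'\|^2=2/b^3$. ∎

The next lemma shows that a nearly efficient derivative must almost vanish when $f=0$.

**Lemma A.2.** *Under (3.2), $\mathcal R_1^*=1+o(\eta)+o_n(1)$. Let $\hat f$ satisfy $R_{n,1}(\hat f)\le(1+\eta)R^*_{n,1}$. For small $\eta$ and large $n$, uniformly for $u$ in a bounded set,*
$$\mathbb P_0(|\hat v'(u)|>\delta)\le2\eta/\delta^2\qquad(0<\delta\le\tfrac12).$$
*If $\hat f$ is linear, then also $\mathbb E_0[\hat v'(u)^2]\le3\eta$.*

*Proof.* Lemma A.1 with $b=1/\eta$ gives the upper bound on $\mathcal R_1^*$.

Put $\epsilon=\eta^2$. Let $\varphi'$ be the tent of height $1$ on $[-\epsilon,\epsilon]$ minus the tent of height $\epsilon$ on $[\epsilon,\epsilon+2]$. The two areas are equal. Hence $\varphi'$ has a compactly supported primitive $\varphi$, with $0\le\varphi\le\epsilon$ and $\|\varphi\|\le2\epsilon$. Moreover,
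$$|\varphi'(t)-\varphi'(t')|\le(1+\epsilon)\min(1,|t-t'|/\epsilon).$$
By (A.1), $v=c\,\varphi(\cdot-u)$ is admissible for
$$c=\omega_n(\epsilon)/(1+\epsilon)=1-o(\eta)+o_n(1),\qquad c\le1 .$$

Take any estimator, and let $T$ be $\hat v'(u)$ truncated to $[-c,c]$. Truncation reduces the loss at $\pm v$ and bounds it by $4$. By Pinsker's inequality, $\mathbb P_{\pm v}$ is within $\epsilon+o_n(1)$ of $\mathbb P_0$ in total variation. Therefore
$$\mathcal R_1\ge\tfrac12\mathbb E_0\big[(T-c)^2+(T+c)^2\big]-4\epsilon-o_n(1)=c^2+\mathbb E_0T^2-4\epsilon-o_n(1).$$
This proves the lower bound on $\mathcal R_1^*$. It also gives $\mathbb E_0T^2\le2\eta$ under the constraint, and Markov's inequality applies.

For a linear estimator, let $V$ be the conditional variance of $\hat v'(u)$ given the design. Its conditional mean under $\mathbb P_v$ is at most $\sqrt{VI_v}$ in absolute value. Thus
$$\mathcal R_1\ge\mathbb E\big[V+c^2-2c\sqrt{VI_v}\big]\ge\tfrac12\mathbb EV+c^2-2\mathbb EI_v ,$$
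which gives $\mathbb E_0[\hat v'(u)^2]=\mathbb EV\le3\eta$. ∎

**Proof of the lower bound in Theorem 3.1.** Two disjoint tents with slopes $\pm\frac12$ and heights $\pm(3/4)^{1/3}$ have total squared norm $2$. Shrinking and smoothing them gives $\varphi\in C_c^\infty$ and points $t_1<t_2$ such that
$$|\varphi'|\le\tfrac12,\qquad\|\varphi\|^2=2-4\theta\quad\text{for some }\theta>0,$$
and such that $\Delta=\varphi(t_1)-\varphi(t_2)$ is as close as we wish to $2(3/4)^{1/3}$.

For large $\tau$, the function $v=\tau\varphi(\cdot/\tau)$ is admissible by (A.1). Since $\hat v(\tau t_2)-\hat v(\tau t_1)$ is the integral of $\hat v'$,
$$\tau\Delta\le2\mathcal R_0^{1/2}+\tau(t_2-t_1)\sup_{\tau t_1\le u\le\tau t_2}\mathbb E_v|\hat v'(u)|.\tag{A.6}$$

Take $\tau=\Lambda^{1/3}$. Under $\mathbb P_v$, the log-likelihood ratio has limiting mean $(1-2\theta)\Lambda$ and limiting variance at most $2\Lambda$. Split according to whether it exceeds $(1-\theta)\Lambda$. Chebyshev's inequality and Lemma A.2 give
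$$\mathbb P_v(|\hat v'(u)|>\delta)\le\frac2{\theta^2\Lambda}+\frac{2\eta^\theta}{\delta^2}+o_n(1).$$
Also $\mathbb E_v[\hat v'(u)^2]\le4$, because $\mathcal R_1\le2$ and $|v'|\le\frac12$. Consequently,
$$\mathbb E_v|\hat v'(u)|\le\delta+2\,\mathbb P_v(|\hat v'(u)|>\delta)^{1/2}.$$
Letting $n\to\infty$, $\eta\to0$ and $\delta\to0$ in turn, the supremum in (A.6) tends to zero, uniformly over the estimators that satisfy the constraint. Hence $\mathcal R_0^{1/2}\ge(\Delta/2-o(1))\Lambda^{1/3}$. ∎

**Proof of Theorem 3.2.** Fix one such $\varphi$. For a linear estimator satisfying the constraint, Lemma A.2 gives
$$\mathbb E_v|\hat v'(u)|\le\mathbb E\big[\sqrt V(1+\sqrt{I_v})\big]\le\sqrt{3\eta}\,(1+\sqrt2\,\tau^{3/2})+o_n(1).$$
Take $\tau=c_1\eta^{-1/3}$ with $c_1$ a small absolute constant. The last term in (A.6) is then at most $\tau\Delta/2$, which proves the lower bound.

Conversely, take $b=(4/\eta)^{1/3}$ in Lemma A.1. Then $\mathcal R_1\le1+\eta/2+o(\eta)+o_n(1)$ and $\mathcal R_0\le C\eta^{-2/3}$. By Lemma A.2, $\tilde f_b$ satisfies the constraint. ∎

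## Appendix B. Proofs of the taut string results

Consider the block $\{0,\dots,m\}$, an input $(p_i)$, and the increments $w_i=s_i-s_{i-1}$ of its string. Changing the sign of the input changes the sign of $w$. Adding a constant to all increments of the input adds the same constant to $w$. The following properties are familiar from total variation denoising, and we include their proof.

**Lemma B.1.** *The increments $w$ are nondecreasing functions of the increments of $p$. Moreover,*
$$w_i\le\max_{k<i\le l}\frac{p_l-p_k-a\mathbf 1_{k>0}-a\mathbf 1_{l<m}}{l-k}.\tag{B.1}$$

*Proof.* Put $z_i=s_i-p_i$, so that $z_0=z_m=0$. By minimality, $w_{i+1}>w_i$ implies $z_i=a$, and $w_{i+1}<w_i$ implies $z_i=-a$.

Let $p^*$ have increments at least as large as those of $p$. Suppose that $w_i>w_i^*$ on a maximal run $k<i\le l$. If $l<m$, then $w_{l+1}<w_l$ or $w^*_{l+1}>w_l^*$. In every case $z_l\le z_l^*$, and likewise $z_k\ge z_k^*$. But summing over the run gives $z_l-z_k>z_l^*-z_k^*$, a contradiction.

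For (B.1), take the maximal run $k<j\le l$ containing $i$ on which $w_j\ge w_i$. Then $z_k=a$ if $k>0$, $z_l=-a$ if $l<m$, and $(l-k)w_i\le s_l-s_k$. ∎

From now on, for a parameter $\ell\ge1$, we take
$$b=(6\ell)^{1/3},\qquad a=b/3,\qquad m\ge b+3,\qquad D=(4m)^\gamma,\qquad\nu^2=2/(3b).$$
Thus $a^2=\ell\nu^2$. We condition on a design in $\Omega_n$ and use (A.4). Put $Z_i=(K_b*\zeta)(i)$. Let $\xi(u)$ be the derivative at $u$ of the spline $\sum_i\bar s_iB(\cdot-i)$ built from the input $Z$. It is centered, by symmetry.

**Lemma B.2.** *The estimator (2.1) satisfies*
$$\mathcal R_0^{1/2}\le\frac b3+\frac{Db}6+2D+1+o_n(1),\qquad\mathcal R_1\le D^2+2\sup\mathbb E\,\xi(u)^2+o_n(1),$$
*where the supremum is over $u\in J/h_n$ and designs in $\Omega_n$.*

*Proof.* The weights $B(u-i)$ form a probability on $\{|i-u|\le\frac32\}$ with mean $u$. The four terms of the first bound come, in order, from the tube, from (A.5), from this interpolation, and from the noise.

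The derivative $W$ of the spline at $u$ is a convex combination of string increments at indices within distance $2$ of $u$. It only involves $v$ on $[u-2m,u+2m]$. Hence $v'(u)$ and all relevant increments of $K_b*(v+e)$ lie in an interval $[\alpha,\alpha+D']$, with $D'=D+o_n(1)$. By Lemma B.1,
$$\alpha\le W-\xi(u)\le\alpha+D'.$$
It follows that $(W-\alpha)^2\le\xi(u)^2+(\xi(u)+D')^2$, whose expectation is $D'^2+2\mathbb E\xi(u)^2$. The same bound holds at the endpoint $\alpha+D'$. By convexity, it holds at $v'(u)$. ∎

**Proof of the upper bound in Theorem 3.1.** Take $\ell=\Lambda+2\log\Lambda$ and $m=\lceil e^\ell\rceil$. Then $D=1+o(\eta)$, and
$$\mathcal R_0\le(1+o(1))\,b^2/4=(1+o(1))\big(\tfrac34\Lambda\big)^{2/3}.$$

It remains to bound the noise. Since $K_b\ge0$, we have $\operatorname{Var}(Z_l-Z_k)\le2\nu^2+o_n(1)$. A centered Gaussian variable $G$ of variance at most $t^2$ satisfies $\mathbb E(G-x)_+^2\le t^2e^{-x^2/2t^2}$ for $x\ge0$. Up to $o_n(1)$, the positive part of the numerator in (B.1), for the input $Z$, therefore has second moment at most

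- $2\nu^2e^{-\ell}$ when $0<k<l<m$;
- $2\nu^2$ otherwise.

For each length $d=l-k$, there are at most $m$ pairs of the first kind and two of the second, and each pair covers $d$ indices.

As the tiling varies, a given increment occupies each of the $m$ positions in a block exactly once. Bound the square of the maximum in (B.1) by the sum of the squared positive parts, and treat $-w$ in the same way. Jensen's inequality gives
$$\mathbb E\xi(u)^2\le\frac2m\sum_{d=1}^m\frac{2m\nu^2e^{-\ell}+4\nu^2}d+o_n(1)\le12\nu^2e^{-\ell}(1+\log m)+o_n(1).$$
This is $o(\eta)+o_n(1)$. By Lemmas B.2 and A.2, the constraint $R_{n,1}\le(1+\eta)R^*_{n,1}$ holds for small $\eta$ and large $n$. ∎

**Proof of Theorem 3.3.** For $N=\lceil\lambda n\rceil$,
$$\frac{r_n^2}{r_N^2}\to\lambda^{\frac{2+2\gamma}{3+2\gamma}},\qquad\frac{\omega(h_n)^2}{\omega(h_N)^2}\to\lambda^{\frac{2\gamma}{3+2\gamma}}.\tag{B.2}$$

*Lower bound.* Put $\eta=\gamma\log^2(1/\gamma)$. For small $\gamma$, (3.2) holds, and $\Lambda\sim\log(1/\gamma)$. Suppose that some $\lambda\le\log(1/\gamma)$ is feasible. The second limit in (B.2) is $1+o(\eta)$, so Lemma A.2 gives $R^*_{n,1}\le(1+\eta)R^*_{N,1}$. Theorem 3.1 at sample size $N$, together with (3.1), yields
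$$\lambda^{\frac{2+2\gamma}{3+2\gamma}}\ge(1-o(1))\big(\tfrac34\log(1/\gamma)\big)^{2/3}.$$
Hence $\lambda\ge(\frac34-o(1))\log(1/\gamma)$.

*Upper bound.* We first need a finer estimate of $\mathcal R_1^*$. Let $\varphi'$ be $(1-|t|^\gamma)_+$ minus the tent on $[1,3]$ of height $2\gamma/(1+\gamma)$. Its $\gamma$-Hölder constant is at most $1+2\gamma$. It has a primitive $\varphi$ supported in $[-1,3]$, with $0\le\varphi\le2\gamma$. With $H=\gamma^{-1/3}$, the function
$$v=H^{1+\gamma}\varphi(\cdot/H)/(1+2\gamma)$$
is admissible, and $\|v\|^2=O(\gamma)$. By (A.3),
$$\mathcal R_1^*\ge H^{2\gamma}(1-C\gamma)-o_n(1).\tag{B.3}$$

Now take $m=\lceil H\rceil$ and $\ell=40\log(1/\gamma)$ in (2.1). If $|Z_i|\le a/2$ whenever $|i-u|\le m+2$, then all relevant strings with input $Z$ are chords. This event fails with probability $O(me^{-\ell/8})=O(m\gamma^5)$.

The average over the tilings of the chord slopes at a given index is $\langle G,\zeta\rangle$, where $G$ is $m^{-2}$ times the difference of two sums of $m$ consecutive translates of $K_b$. Thus $|G|\le2/m^2$, and the support of $G$ has length at most $4m$. Its variance is therefore at most $16/m^3+o_n(1)\le16\gamma+o_n(1)$.

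By (B.1), string slopes and chord slopes are both bounded by $2\max|Z_i|$, whose fourth moment is $O(m)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(m\gamma^{5/2})$. So $\mathbb E\xi(u)^2\le C\gamma+o_n(1)$, and Lemma B.2 gives
$$\mathcal R_0\le C\log^{2/3}(1/\gamma),\qquad\mathcal R_1\le H^{2\gamma}(1+C\gamma)+o_n(1).$$

Use this estimator with $N$ observations, where $\lambda=C'\log(1/\gamma)$ and $C'$ is a large absolute constant. The first limit in (B.2) is at least $\lambda^{2/3}$, and the second is at least $1+\frac25\gamma\log\lambda$. By (3.1) and (B.3), both minimax risks at sample size $n$ are matched. ∎

## Appendix C. Proof of the bias–variance result

Here $\omega_n(t)=t$. Let $\Sigma$ be the set of $v\in L^2(\mathbb R)$ whose derivative is $1$-Lipschitz. Let $\mathcal Q_k$ be $Q_{n,k}$ normalized like $\mathcal R_k$.

**Step 1: the extremal functions.** By Taylor's formula, on any interval $I$ of length one,
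$$\sup_I(|v|+|v'|)\le C(\|v\|_{L^2(I)}+\|v''\|_\infty).\tag{C.1}$$
For $k=0,1$, put $\rho_k=(4-2k)/5$ and $\epsilon_k^2=\rho_k/(1-\rho_k)$. By (C.1), the Arzelà–Ascoli theorem and Fatou's lemma, some $\psi_k$ maximizes $v^{(k)}(0)$ over $v\in\Sigma$ with $\|v\|\le\epsilon_k$. Call the maximum $\mu_k>0$.

The dilations $v\mapsto\tau^2v(\cdot/\tau)$ show that the maximum under $\|v\|\le\epsilon$ is $\mu_k(\epsilon/\epsilon_k)^{\rho_k}$. In particular, $\|\psi_k\|=\epsilon_k$. Put
$$\theta_k=(1-\rho_k)\mu_k,\qquad q_k=\theta_k^2(1+\epsilon_k^2)=\theta_k\mu_k .$$
Homogeneity and the weighted arithmetic–geometric mean inequality give
$$|v^{(k)}(0)|\le\theta_k(\|v''\|_\infty+\epsilon_k\|v\|).\tag{C.2}$$

The function $\psi_0$ is not of class $C^2$. This is visible in the explicit solution of Zhao (1997), and can be checked directly. Suppose that $\psi_0\in C^2$, and let $\phi$ be a test function supported in the open set $\{|\psi_0''|<1\}\setminus\{0\}$. For small $t$, the function $\psi_0+t\phi$ lies in $\Sigma$ and takes the value $\mu_0$ at zero, so its norm is at least $\epsilon_0$. Hence $\langle\psi_0,\phi\rangle=0$, and $\psi_0$ vanishes on that set. The continuous function $\psi_0''$ then takes only the values $0,\pm1$, so it is constant. This is impossible for a nonzero element of $L^2$.

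**Step 2: the separate optima are at most $q_k+o_n(1)$.** Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Put $\chi_A=\chi(\cdot/A)$. For $A\ge1$, (C.1) gives
$$\|(\chi_Av)''\|_\infty\le\|v''\|_\infty+CA^{-1}\big(\|v''\|_\infty+\|v\|_{L^2[-A,A]}\big).\tag{C.3}$$
Fix $\delta>0$ and apply (C.2) to $\chi_Av$ with $A$ large. For every $v$ with a Lipschitz derivative,
$$|v^{(k)}(0)|\le(\theta_k+\delta)\|v''\|_\infty+(\theta_k\epsilon_k+\delta)\|v\|_{L^2[-A,A]}.$$
The Hahn–Banach theorem provides $G$ supported in $[-A,A]$ such that
$$\|G\|\le\theta_k\epsilon_k+\delta,\qquad|v^{(k)}(0)-\langle G,v\rangle|\le(\theta_k+\delta)\|v''\|_\infty .$$
After a symmetric mollification, which costs another $\delta$ in the second bound, $G$ is smooth. Estimate $v^{(k)}(u)$ by $\langle G(\cdot-u),y\rangle$, and take a primitive if $k=1$. By (A.4), letting $\delta\to0$, we obtain $\limsup_n\inf_{\hat f}\mathcal Q_k\le q_k$.

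**Step 3: an efficient estimator is linear.** Suppose that the theorem fails. Along a subsequence, there are then estimators with $\limsup\mathcal Q_k\le q_k$ for both values of $k$.

Fix $k$ and $\delta\in(0,1)$. By (C.3), there is a compactly supported $v\in\Sigma$ with $\|v-\psi_k\|\le\delta$ and $|v^{(k)}(0)-\mu_k|\le\delta$. For $|u|\le1$, put $v_u=v(\cdot-u)$ and $T=\hat v^{(k)}(u)$. Write $\mathbb E_t$ for expectation under $\mathbb P_{tv_u}$. The score of this family is $S_t=U_{v_u}-tI_{v_u}$.

Let $b_n$ and $V_n$ be the normalized maximal absolute bias and maximal variance, so that $\mathcal Q_k=b_n^2+V_n$. By Fubini's theorem,
$$\int_{-1}^1\mathbb E_t[TS_t]\,dt=\mathbb E_1T-\mathbb E_{-1}T\ge2(v^{(k)}(0)-b_n).$$
Using $2\theta_kb_n\le\theta_k^2+b_n^2$, we get
$$\frac12\int_{-1}^1\operatorname{Var}_t(T-\theta_kS_t)\,dt\le\mathcal Q_k+\theta_k^2(1+\mathbb EI_{v_u})-2\theta_kv^{(k)}(0)\le C\delta+o_n(1).$$
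So, for some $t\in[-1,1]$, the remainder $\Gamma=T-\mathbb E_tT-\theta_kS_t$ satisfies $\mathbb E_t\Gamma^2\le C\delta+o_n(1)$.

Let $z\in C_c^\infty$. We have $\mathbb E_0U_z=0$ and $\mathbb E_0[S_tU_z]\to\langle v_u,z\rangle$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbb E_0[\Gamma U_z]|\le(\mathbb E_t\Gamma^2)^{1/2}\,(\mathbb E_0U_z^4)^{1/4}\,\big(\mathbb Ee^{3I_{v_u}}\big)^{1/4}.$$
By (A.2), the last two factors have limits bounded independently of $\delta$. Letting $\delta\to0$, we conclude that, uniformly for $|u|\le1$,
$$\mathbb E_0[\hat v^{(k)}(u)U_z]\to\theta_k\langle\psi_k(\cdot-u),z\rangle,\qquad k=0,1.\tag{C.4}$$

**Step 4: conclusion.** Multiply the identity $\hat v(u)-\hat v(0)=\int_0^u\hat v'$ by $U_z$, take expectations under $\mathbb P_0$, and apply (C.4). This gives
$$\theta_0\langle\psi_0(\cdot-u)-\psi_0,z\rangle=\theta_1\int_0^u\langle\psi_1(\cdot-s),z\rangle\,ds .$$
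Differentiate at $u=0$. Since $z$ is arbitrary, $-\theta_0\psi_0'=\theta_1\psi_1$. As $\psi_1$ is of class $C^1$, $\psi_0$ is of class $C^2$. This contradicts Step 1 and proves Theorem 3.4. ∎
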